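# How Many Lags Does Temporal Disentanglement Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability results for causally-related latent processes, such as the TDRL theory of Yao, Chen and Zhang, condition on a history at least as long as the longest causal delay. In applications this delay is unknown and the lag is guessed. We determine exactly how far the lag can be shortened. Call the longest delay on an edge into a latent variable its *memory*. For every graph in which each variable depends on its own previous value, the lag needed is the **second-longest memory** in a connected component, maximized over components. At or above this lag, generic models are identified. Below it, we construct on that same graph a smooth stationary process with an entangled representation that is exactly conditionally independent, satisfies TDRL's linear independence condition, and uniquely maximizes the likelihood. When the graph is unrestricted, one missing frame erases all information about the mixing: every smooth positive stationary law of $L$ frames arises from a lag-$L$ TDRL model with any prescribed mixing function. Consequently, a single process can have an arbitrary sequence of "identified" representations, one for each lag.

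## 1 Introduction

Temporal structure can reveal latent variables that i.i.d. observations leave unidentifiable [2]. Yao, Chen and Zhang [1] proved this for stationary latent processes with nonparametric time-delayed causal relations. Under a linear independence condition, only one representation has components that are independent given the past. Their method, TDRL, searches for that representation.

The search requires deciding how much past to use, and existing theory covers two situations. **(1)** For mutually independent sources, the Markov order is irrelevant [3, 4]. **(2)** For causally-related sources, the window is assumed to contain all parents [1, 6]. In [1] the window length is chosen heuristically, and the authors suggest that violated assumptions will generally be noticeable. One might hope that a short window either returns the true variables or admits no conditionally independent representation. We show that it can also return a wrong representation with a valid identifiability guarantee, and we determine exactly when.

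**Table 1:** Lag requirements. $L$ is the longest delay, and $\ell^*(G)\le L$ is defined in Section 4.1.

| Theory | Causally-related process | Sufficient lag | Matching lower bound |
|---|---|---|---|
| PCL [3] | ✗ | $1$ | – |
| LEAP [6], TDRL [1] | ✓ | $L$ | ✗ |
| This paper | ✓ | $\ell^*(G)$ | ✓ |

Sufficiency of $\ell^*(G)$ is a short extension of the argument of [1] (Theorem 1). Our main results are two lower bounds. Theorem 2 shows that Theorem 1 is sharp on every graph with lag-one self-edges. Theorem 3 shows that, without a restriction on the graph, $L$ frames place no constraint on the mixing function, although $L+1$ frames determine it.

## 2 Related Work

**Causal Discovery from Time Series.** Truncating a time series turns its remote past into latent confounders, and Gerhardus [11] characterizes the resulting graphs. Recent work studies how estimated graphs depend on the window length [12, 13]. Kelly and Mayo-Wilson [14] show that causal conclusions can flip repeatedly as the sample grows. In these works the variables are given. In our examples the variables themselves change, at the population level.

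**Nonlinear ICA for Time Series.** The cross-derivative argument of [5, 1] has been extended to unknown nonstationarity [7] and to instantaneous dependence [8, 9]. Multi-lag switching models are treated in [10]. We know of no earlier result that determines the lag needed for a given graph, or that exhibits a process with different identified representations at different lags.

**Borrowed Ideas.** Parity constraints along a graph are a classical way to create conditional dependence [15]. We need them to produce an exactly prescribed smooth density inside a stationary process. Every distribution is a mixture of degenerate product distributions, as Suppes and Zanotti [16] observed. Theorem 3 rests on a smooth, strictly positive version of this fact. The measure-preserving twists and conditional distribution functions that we use are familiar from [2].

## 3 Problem Formulation

### 3.1 Time Series Generative Model

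A *graph* $G$ is a finite set of edges $(j,\tau,k)$ with $\tau\ge1$, each meaning $z_{j,t-\tau}\to z_{k,t}$. The *memory* $L_k$ is the largest delay on an edge into $k$, and $L=\max_kL_k$. *Components* of $G$ are taken ignoring directions and delays.

Let $Q=[0,1]$. A *model with graph $G$* is
$$
x_t=g(z_t),\qquad p(z_t\mid\text{past})=\prod_{k=1}^np_k\big(z_{k,t}\mid\mathrm{Pa}(z_{k,t})\big),\qquad z_t\in Q^n .
$$
Here $g$ is a smooth embedding, and each $p_k$ is a smooth positive density that depends on every one of its parents. Smooth means $C^\infty$. Taking conditional quantile functions as transition functions gives the stationary model of [1].

The densities are bounded below, so the $L$-step kernel on blocks of $L$ frames strictly contracts total variation (Doeblin's condition). Hence there is a unique stationary law. It attracts every initial law, and its finite-dimensional densities are smooth and positive. We work under this law.

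### 3.2 Identifiability at a Chosen Lag

An *encoder* is a diffeomorphism $\hat g:g(Q^n)\to Q^n$. We identify it with $h=\hat g\circ g$, so the true encoder is the identity. Encoders are *equivalent* if they differ by a permutation and component-wise invertible maps. For a chosen lag $\ell\ge1$, write $y=(z_{t-\ell},\dots,z_{t-1})$ for the *window*.

**Definition 1 (Certified Solution).** An encoder $h$ is an *$\ell$-solution* if the components of $\hat z_t=h(z_t)$ are independent given $y$. Let $\eta_k(\hat z_k\mid y)$ be their conditional log-densities. The solution is *certified* if, for every $\hat z$, the $2n$ functions
$$
y\mapsto\eta_k'(\hat z_k\mid y),\qquad y\mapsto\eta_k''(\hat z_k\mid y),\qquad k=1,\dots,n,\tag{1}
$$
are linearly independent modulo constants. Primes denote derivatives in $\hat z_k$.

Taking gradients in $y$ turns this into the condition of [1, Theorem 1], with the window in the role of the previous frame. A certified solution is the only $\ell$-solution up to equivalence (Lemma S1). Together with its conditional densities, it forms a model of lag at most $\ell$ that reproduces the law of $\ell+1$ frames exactly.

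With the best factorized lag-$\ell$ prior, the expected log-likelihood of an encoder is a constant minus
$$
\mathrm{TC}_\ell(h)=\mathbb E\,\mathrm{KL}\Big(p(\hat z_t\mid y)\,\Big\|\,\prod_kp(\hat z_{k,t}\mid y)\Big).
$$
Thus $\ell$-solutions, when they exist, are exactly the maximizers of the lag-$\ell$ likelihood.

## 4 Identifiability Theory

We first fix the graph and then leave it unrestricted. Proofs are in the Supplement.

### 4.1 The Exact Lag for a Given Graph

**Definition 2 (Blocks and Critical Lag).** The *$\ell$-blocks* of $G$ partition the latent variables as follows. Each variable with $L_k\le\ell$ is a block by itself. Within each component, the variables with $L_k>\ell$ form one block. The *critical lag* $\ell^*(G)$ is the least $\ell\ge1$ for which all blocks are singletons.

Equivalently, $\ell^*(G)$ is the maximum of $1$ and the second-largest memories of the components, with ties counted separately.

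**Theorem 1 (Identifiability under a Short Lag).** *In any model with graph $G$, each coordinate of a certified $\ell$-solution is a function of a single $\ell$-block. If $\ell\ge\ell^*(G)$, the true encoder is an $\ell$-solution, and every certified $\ell$-solution is equivalent to it.*

Inside a block, the measure-preserving ambiguities of i.i.d. nonlinear ICA return.

**Theorem 2 (Sharpness on Every Graph).** *Let $G$ contain $(k,1,k)$ for every $k$, and let $\ell\ge1$. For each $\ell$-block $B$, choose any volume-preserving diffeomorphism of $Q^B$ that is the identity near the boundary. Let $h$ be the product of these maps. Then there is a model with graph exactly $G$ in which*

1. *the true encoder is a certified $L$-solution, and*
2. *$h$ is a certified $\ell$-solution.*

For example, take $h(z)=c+\exp\big(\chi(|z-c|^2)A\big)(z-c)$ on a block, where $c$ is the center of the cube, $A$ is skew-symmetric and $\chi$ is a cutoff. If $|B|\ge2$, this can make every output depend on every variable of $B$. So the partition in Theorem 1 cannot be refined. Applying the Gaussian quantile function component-wise gives examples on $\mathbb R^n$, where $h$ can be any block rotation on an arbitrarily large ball.

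Four cases illustrate the threshold.

- **Y1.** Independent sources have $\ell^*=1$, whatever their memories.
- **Y2.** If one variable has memory $100$ and the others have memory $1$, then $\ell^*=1$, however dense the graph.
- **N1.** Two coupled variables with second-order dynamics have $\ell^*=2$.
- **N2.** Two *independent* second-order processes with a common first-order child also have $\ell^*=2$. Observing the child can make a lag-one fit entangle them.

Exact wrong solutions require tuning, but the threshold is the same for generic models.

**Corollary 1 (Generic Threshold).** *Let $G$ be as in Theorem 2, and give its transition densities the $C^\infty$ topology.*

1. *If $\ell\ge\ell^*(G)$, then for a residual set of models the maximizers of the lag-$\ell$ likelihood are exactly the encoders equivalent to the true one.*
2. *If $\ell<\ell^*(G)$, then on a nonempty open set of models a fixed entangled encoder has strictly higher likelihood than the true one.*

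### 4.2 Unidentifiability with One Missing Frame

Let $\mathcal X$ be a smoothly embedded $n$-cube.

**Theorem 3 (Any Law, Any Mixing).** *Take any stationary process on $\mathcal X$ whose law on $L\ge1$ consecutive frames has a smooth positive density, and any diffeomorphism $g:Q^n\to\mathcal X$. There is a model with lag $L$ and mixing function $g$ that has exactly this law on $L$ frames, and whose true encoder is a certified $L$-solution. Only one of its variables has outgoing edges of delay $L$.*

The given process may have instantaneous effects. It may also be a certified lag-one model with a completely different mixing function. So without a bound on the lag, no test on a record of fixed length can reject either the TDRL assumptions or a proposed mixing function with power above its size, against any smooth positive stationary alternative.

**Corollary 2 (A Different Answer at Every Lag).** *For any sequence of encoders $\hat g_1,\hat g_2,\dots$ of $\mathcal X$, there is one stationary process, with smooth positive finite-dimensional densities, for which $\hat g_\ell$ is a certified $\ell$-solution for every $\ell$. A finite sequence of length $L$ is realized by a model of lag $L$.*

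In particular, agreement of the answers at lags $1,\dots,L-1$ does not constrain the answer at lag $L$.

## 5 Our Approach

We now construct the model of Theorem 2. Each long-memory variable reads a value older than the window. We plant signs in those values using a finite circuit that follows the edges of $G$. Given the oldest frame of the window, the signs become correlated in exactly the way needed to make $h$ a solution. Stationarity forces a copy of the circuit to start at every time, so we must also prevent unfinished copies from creating dependence.

Components will evolve independently, so assume $G$ is connected, and let $B=\{k:L_k>\ell\}$. Choose a closed interval $I\subset(0,1)$ such that the chosen map of $Q^B$ is the identity outside $I^B$. It maps $I^B$ onto itself, so
$$
q(h_k(z))=q(z_k)\qquad\text{for every function $q$ that is constant on $I$.}\tag{2}
$$

### 5.1 Building Blocks

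**Legendre Polynomials.** Let $P_r$ be the Legendre polynomials on $Q$. Thus $P_0=1$, $|P_r|\le1$, and $\int P_r=0$ for $r\ge1$. By Markov's inequality, each $C^i$ norm of $P_r$ grows polynomially in $r$. A smooth $F$ on $Q^n$ has an expansion $\sum_rc_r\prod_jP_{r_j}(z_j)$ with
$$
|c_r|\le C_i\,|r|^{n-2i}\,\|F\|_{C^{2i}}\qquad(r\ne0,\ i\ge1).\tag{3}
$$
This follows by integrating by parts with $\sum_j\partial_jz_j(1-z_j)\partial_j$. A sequence is *rapidly decreasing* if it decays faster than every power.

**Parity Families.** In a given interval, choose disjoint subintervals, called *cells*, with the $m$th of length proportional to $m^{-2}$. To put a *family* of size $\nu$ on a cell, cut the cell into $2^{\nu-1}$ equal pieces. Index them by the sign vectors $s\in\{\pm1\}^\nu$ with $\prod_is_i=1$. On piece $s$, the $i$th member of the family is $s_i$ times a rescaled copy of one fixed smooth bump with values in $[0,1]$. Members vanish outside their cell. Summing over signs gives:

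> **(P)** A nonempty product of distinct members of families has integral zero, unless its factors form exactly one complete family.

For bounded $\nu$, the product of the complete family on cell $m$ has integral at least $cm^{-2}$, and each $C^i$ norm of its members grows polynomially in $m$.

**Target Expansion.** For $\kappa=(k,d)\in B\times\{1,2,3,4\}$, put $\Delta_\kappa=P_d(h_k(z))-P_d(z_k)$. This smooth function on $Q^B$ vanishes outside $I^B$. It has integral zero because $h$ preserves volume.

Let $q_j(z_j)$, $j\in B$, be any functions equal to $1$ on $I$. Then
$$
P_d(h_k(z))\prod_{j\in B\setminus k}q_j=P_d(z_k)\prod_{j\in B\setminus k}q_j+\Delta_\kappa .
$$
Expand $\Delta_\kappa$ in Legendre polynomials, replace each factor $P_0(z_j)$ by $(1-q_j)+q_j$, and multiply out. This yields
$$
P_d(h_k(z))\prod_{j\in B\setminus k}q_j=\sum_{\rho:\ \kappa(\rho)=\kappa}c_\rho\prod_{j\in S_\rho}f_{\rho,j}\prod_{j\in B\setminus S_\rho}q_j.\tag{4}
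$$
Here $\emptyset\ne S_\rho\subseteq B$ and $c_\rho\ge0$. Each $f_{\rho,j}$ is either $\pm P_r(z_j)$ with $r\ge1$, or $\pm(1-q_j)$. The coefficients and these choices do not depend on the $q_j$. Number the *labels* $\rho$ by increasing Legendre degree, keeping those with zero coefficient. By (3), $c_\rho$ is rapidly decreasing. If $B$ is empty there are no labels.

### 5.2 The Transition Densities

**Circuit.** The circuit has nodes $(k,t)$ with $1\le k\le n$ and $-D\le t\le0$. For label $\rho$ it has three kinds of arcs.

- There is a *self-arc* $(k,t-1)\to(k,t)$ for each $k$ and each $-D<t\le0$.
- For each edge $(j,\tau,k)$ with $j\ne k$, there is one *cross-arc* $(j,t-\tau)\to(k,t)$. The head times $t$ are negative and **pairwise distinct**, and they are the same for all labels.
- For each $k\in S_\rho$, there is an *outlet arc* $e_k:(a_k,\ell-L_k)\to(k,\ell)$, where $(a_k,L_k,k)$ is a fixed edge of $G$.

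Take $D\ge1$ large enough that all tails are nodes. The nodes of negative time form a connected graph.

Place all cells in an interval disjoint from $I$. Give each $\kappa$ a *sink cell* with a function $\omega_\kappa$. Give each edge $(j,\tau,k)$ and each $d\in\{1,\dots,4\}$ a *probe cell* with a function $\psi_{j,\tau,k,d}$. Each of these functions is one member of a family of size two whose other member is never used.

Next, in order of labels, give each label $\rho$ and each node $w$ of negative time a *relay cell*. Its family consists of an output function $o_{\rho,w}$ and one function $\phi_{\rho,e}$ for each arc $e$ leaving $w$. For nodes $w$ of time zero, put $o_{\rho,w}=\omega_{\kappa(\rho)}$.

Let $m_\rho$ be the product of the complete-family integrals over the relay cells of $\rho$. With $N=n(D+1)$ and a small $\epsilon>0$, set
$$
\epsilon_\rho=\epsilon\,(c_\rho/m_\rho)^{1/(N+1)}.
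$$
This sequence is rapidly decreasing, because $1/m_\rho$ grows at most polynomially.

**Terms.** Write $w+\sigma$ for node $w$ shifted by $\sigma\in\mathbb Z$ time steps. The *relay term* at $w+\sigma$ is
$$
\epsilon_\rho\,o_{\rho,w}(z_{w+\sigma})\prod_{e:\,w'\to w}\phi_{\rho,e}(z_{w'+\sigma}).
$$
Let $q_{k,t}$ be $1$ plus those relay terms at $(k,t)$ whose incoming arcs all have delay at most $\ell$. As a function of $z_{k,t}$, it has integral one and equals $1$ on $I$.

For $k\in S_\rho$ and $t=\ell+\sigma$, the *outlet term* at $(k,t)$ is
$$
\epsilon_\rho^{1/|S_\rho|}\,f_{\rho,k}(z_{k,t})\,\phi_{\rho,e_k}(z_{a_k,t-L_k}),
$$
where $q_k=q_{k,t}$ in the definition of $f_{\rho,k}$. The relay and outlet terms with label $\rho$ and shift $\sigma$ form the *copy* $(\rho,\sigma)$.

Finally, the *probe terms* at $(k,t)$ are
$$
\epsilon\,P_d(z_{k,t})\prod_{(j,\tau,k)\in G}\psi_{j,\tau,k,d}(z_{j,t-\tau}),\qquad d=1,\dots,4.
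$$

**The transition density of $z_{k,t}$ is $1$ plus the sum of all terms at $(k,t)$.** It is time-invariant and involves only parents in $G$. The series converges in $C^\infty$, and each term integrates to zero in $z_{k,t}$. Choose $\epsilon$ so that the supremum norms of the terms at a node sum to at most $1/2$. We then have smooth positive densities.

## 6 Conclusion

The lag needed for temporal disentanglement is set by the second-longest memory in each component. Below it, conditional independence, sufficient variability and uniqueness can all hold for the wrong variables.

**The main limitations** are the following. Theorem 2 assumes lag-one self-edges, and its examples have weak temporal dependence. Theorem 3 allows arbitrary laws but does not prescribe the graph. For a known sparse graph, we do not exclude that an estimator other than a factorized fit recovers generic models from shorter windows. Finite-sample rates are also left open.

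---

# Supplement

## S1 Two Lemmas

The first lemma is the argument of [5, 1], applied to groups of variables.

**Lemma S1 (Uniqueness).** *Let $h$ be an $\ell$-solution whose functions (1) are independent modulo constants for a dense set of $\hat z$. Let $h'$ be an encoder whose coordinates fall into groups that are independent given $y$. Then each $h_k$ is a function of one group. If the groups are singletons, $h$ and $h'$ are equivalent.*

*Proof.* Use $h'$ as the coordinates $z$, so that
$$
\log p(z\mid y)=\sum_k\eta_k(h_k(z)\mid y)+\log|\det Dh(z)|.
$$
For $i,j$ in different groups, $\partial_i\partial_j$ annihilates the left side. Hence
$$
\sum_k\big(\eta_k''\,\partial_ih_k\,\partial_jh_k+\eta_k'\,\partial_i\partial_jh_k\big)
$$
is constant in $y$. This gives $\partial_ih_k\,\partial_jh_k=0$ on a dense set, and therefore everywhere. At each point the nonzero vector $\nabla h_k$ is thus supported in exactly one group. That group is locally constant, so it is constant. For singleton groups, invertibility of $Dh$ makes the assignment a permutation. ∎

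**Lemma S2 (Probes).** *An $\ell$-solution is certified if there are smooth positive densities $\pi_1,\dots,\pi_n$ with the following property. For every $k$, every $d\in\{1,\dots,4\}$ and all small $\theta\ge0$, some window gives conditional density $\pi_k+\theta P_d$ to component $k$ and $\pi_j$ to every other component $j$.*

*Proof.* Suppose $\sum_k(\alpha_k\eta_k'+\beta_k\eta_k'')$ is constant in $y$ at some $\hat z$. Differentiating at $\theta=0$ gives
$$
\alpha_k(P/\pi_k)'(\hat z_k)+\beta_k(P/\pi_k)''(\hat z_k)=0
$$
for every mean-zero polynomial $P$ of degree at most four. The value and first two derivatives of such a $P$ at $\hat z_k$ are arbitrary, since a multiple of $(x-\hat z_k)^4$ can correct the mean. Hence $\alpha_k=\beta_k=0$. ∎

## S2 Proof for Theorem 1

By uniqueness of the stationary law, different components of $G$ are independent processes. They remain independent given $y$. Now
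$$
p(z_t\mid y)=\mathbb E\Big[\prod_kp_k(z_{k,t}\mid\mathrm{Pa}(z_{k,t}))\,\Big|\,y\Big],
$$
where the expectation is over frames older than the window. Factors with $L_k\le\ell$ come out of the expectation, and what remains factorizes over components. So the $\ell$-blocks are independent given $y$. Both claims follow from Lemma S1. ∎

## S3 Proof for Theorem 2

Let the window $y$ occupy times $0,\dots,\ell-1$, and write $z$ for the frame at time $\ell$. Start the chain from $L$ uniform frames before time $-D$, and expand the product of all transition densities up to time $\ell$. A *monomial* chooses either $1$ or one term at each node, with $1$ at the initial nodes.

The expansion converges absolutely and uniformly. We obtain the density of $(y,z)$ by integrating out the variables of negative time, which we call *hidden*. After also expanding the factors $1-q_{k,t}$, each monomial is a product of one-variable functions, so these integrals can be taken separately.

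Consider a hidden node $v$ at which the monomial chooses $1$ or a relay term. The factors involving $z_v$ are members of families. They are distinct, because each function can be applied to $z_v$ by only one node, and at most once in a term. By (P):

> **(R)** The monomial integrates to zero unless the factors involving $z_v$ are absent or form the complete family of one relay cell.

**Step 1: Earlier outlets and hidden probes vanish.** Call a term *bad* if it is an outlet term at a time before $\ell$, or a probe term involving a hidden variable. Suppose a monomial contains a bad term, and take an earliest one, at time $t^*$. Rule (R) applies at every hidden node before $t^*$.

If the bad term is a probe, it applies some $\psi$ to such a node. Since $\psi$ belongs to no relay family, the integral is zero.

Otherwise it is an outlet at $(k,t^*)$ from a copy $(\rho,\sigma)$ with $\sigma=t^*-\ell<0$. The nodes $(a_k,t)$ with $t^*-L_k\le t\le\sigma$ are hidden and precede $t^*$. If the integral is nonzero, (R) forces the first of them to carry the relay term of this copy. Through the self-arcs it then forces the same at each following node. The last one carries $\omega_{\kappa(\rho)}$, which contradicts (R).

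We may therefore delete all bad terms.

**Step 2: The oldest frame determines the shifts.** Call a remaining term *deep* if it involves a hidden variable. Every deep term belongs to a copy, and (R) now applies at every hidden node. The factors $1-q_{k,\ell}$ involve no hidden variables. Hence every monomial with nonzero integral satisfies:

> **(C)** If it contains a term of a copy involving a hidden variable, it contains all terms of that copy involving that variable.

Suppose a chosen term of copy $(\rho,\sigma)$ involves a hidden $z_{j,t}$. Follow the self-arcs using (C). If $\sigma<0$, we reach a sink function at a hidden node, which is impossible. So $\sigma\ge0$, and node $(j,0)$ carries the relay term of this copy.

In particular, surviving terms involve only times at least $-D$. The density of $(y,z)$ is thus the same for all sufficiently early starting times, so it is the stationary density.

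Define the *phase* of a number in $Q$ to be $\sigma$ if it lies in a relay cell of a circuit node of time $-\sigma$. The phase is $0$ in a sink cell and $\infty$ elsewhere. A relay term of shift $\sigma$ at $(j,t)$ vanishes unless $z_{j,t}$ has phase $\sigma-t$.

Fix $y$, and let $\sigma_j$ be the phase of $y_{j,0}$. By the above, we may delete every deep term of shift $\sigma$ that involves a hidden $z_{j,t}$ with $\sigma_j\ne\sigma$.

A deep term of shift zero forces its entire copy, by (C) and connectedness of the negative-time part of the circuit. It therefore contributes only if all $\sigma_j$ are zero.

**Step 3: Windows with some $\sigma_j\ne0$.** Delete also the deep terms of shift zero, which include all remaining outlets. Group the hidden variables $z_{j,t}$ into classes according to $\sigma_j$. The remaining factor at each node involves hidden variables from at most one class:

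- At a hidden node, this is the node's own class.
- At a window node, the phase of its value fixes the shift of all nonzero relay terms.
- At $(k,\ell)$, a deep term has a cross-arc and also reads $y_{k,\ell-1}$ through its self-arc. The phase of $y_{k,\ell-1}$ fixes its shift.

Two nodes at time $\ell$ cannot involve the same class $\sigma$, since two cross-arcs would then have the same head time $\ell-\sigma$.

The integral thus factorizes over classes, and each factor depends on at most one $z_k$. Hence $p(z\mid y)=\prod_kr_k(z_k\mid y)$ for some densities $r_k$. For $k\in B$, the remaining factor at $(k,\ell)$ equals $1$ when $z_k\in I$, so $r_k$ is constant on $I$. By (2) and volume preservation, $h(z)$ has this same product density.

**Step 4: Windows with all $\sigma_j=0$.** The deep terms of a surviving monomial are either absent or form one complete copy $(\rho,0)$. Integrating that copy gives
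$$
\epsilon_\rho^{N+1}m_\rho\prod_{j=1}^n\omega_{\kappa(\rho)}(y_{j,0})\prod_{j\in S_\rho}f_{\rho,j},
\qquad\text{where }\epsilon_\rho^{N+1}m_\rho=\epsilon^{N+1}c_\rho .
$$

Let $b_v\ge1/2$ be $1$ plus the remaining non-deep terms at $v$. Then $b_{k,\ell}=q_{k,\ell}=:q_k$ for $k\in B$, and $b_{k,\ell}=p_k$ for $k\notin B$. Summing over labels with (4), the density of $(y,z)$ is
$$
\prod_{v\text{ in window}}b_v\ \prod_{j\notin B}p_j\ \Big[\prod_{j\in B}q_j+\sum_{\kappa=(k,d)}\theta_\kappa(y)\,P_d(h_k(z))\prod_{j\in B\setminus k}q_j\Big],
$$
where
$$
\theta_\kappa(y)=\epsilon^{N+1}\prod_{j=1}^n\frac{\omega_\kappa(y_{j,0})}{b_{j,0}}.
$$
Sink cells are disjoint, so at most one $\theta_\kappa(y)$ is nonzero. By (2) and volume preservation, the conditional density of $\hat z=h(z)$ is
$$
\big(q_k+\theta_\kappa(y)P_d\big)(\hat z_k)\prod_{j\in B\setminus k}q_j(\hat z_j)\prod_{j\notin B}p_j(\hat z_j).\tag{5}
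$$
This is a product. Together with Step 3, it shows that $h$ is an $\ell$-solution.

**Step 5: The graph and the two certificates.** Let $\pi_k$ be $1$ plus the relay terms of variable $k$ that come from circuit time $-D$. These are the only terms that read no parent.

Fix $k$ and $d$. Put each parent of $k$ in its probe cell for $d$, and put all other past values in $I$. The transition densities are then $\pi_k+\theta P_d$ and $\pi_j$ for $j\ne k$, where $\theta$ is $\epsilon$ times a product of one $\psi$ for each parent. So $p_k$ depends on every parent, and the graph is exactly $G$. Varying $z_{k,t-1}$ alone moves $\theta$ through an interval around zero. By Lemma S2, the true encoder is a certified $L$-solution.

For $h$ and $k\notin B$, the same configuration fits in the window. All phases are infinite, so no deep terms remain, and we obtain the probes required by Lemma S2.

For $k\in B$, put the whole oldest frame in the sink cell of $\kappa=(k,d)$, and put the rest of the window in $I$. Then (5) equals $(\pi_k+\theta_\kappa P_d)\prod_{j\ne k}\pi_j$, and $\theta_\kappa$ ranges over an interval around zero. So $h$ is certified.

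If $G$ is disconnected, run the construction independently on each component. To probe one component, keep the windows of all the others in $I$. ∎

## S4 Proof for Corollary 1

Let $K$ be the $L$-step kernel acting on densities of $L$ frames. The stationary density is
$$
\mu=1+(\mathrm{Id}-K)^{-1}(K1-1),
$$
where the inverse exists on mean-zero $L^1$ functions by contraction. So $\mu$ is continuous in the transition densities and real-analytic along line segments of them. Window densities arise by integrating $\mu$ against further smooth transitions. They are therefore continuous in every $C^i$ norm, and their derivatives at any point are analytic along segments.

**(1)** Fix a point $\hat z$. Theorem 2 with $h=\mathrm{id}$ gives a model whose true encoder is a certified $\ell$-solution. For that model, choose windows $y_0,\dots,y_{2n}$ such that the differences of the functions (1) between $y_i$ and $y_0$ have nonzero determinant.

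This determinant is continuous in the model. Along the segment from any model to the one just chosen, it is analytic and not identically zero. So it is nonzero on an open dense set of models. Intersect these sets over a countable dense set of points $\hat z$. On the resulting residual set, Theorem 1 and Lemma S1 show that the true encoder is the only $\ell$-solution up to equivalence.

**(2)** Apply Theorem 2 with an entangling twist $h$. By Lemma S1 the identity is not an $\ell$-solution, so $\mathrm{TC}_\ell(h)=0<\mathrm{TC}_\ell(\mathrm{id})$. Both sides are continuous in the model, so the strict inequality holds on a neighborhood. ∎

## S5 Proof for Theorem 3 and Corollary 2

**Lemma S3 (Smooth Mixtures of Products).** *Let $p(z\mid y)$ be a positive density on $Q^n$, jointly smooth in $z$ and a parameter $y$ in a cube. There are smooth positive densities $w(u\mid y)$ and $q_k(z_k\mid u,y)$ on $Q$ such that*
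$$
p(z\mid y)=\int_0^1w(u\mid y)\prod_kq_k(z_k\mid u,y)\,du.
$$
*As $u$ varies, the products include all the probes of Lemma S2 with $\pi_k=1$.*

*Proof.* **Near the uniform density.** We claim that there is $\delta_0>0$ with the following property. Suppose $R(z,y)$ is smooth, $\int R\,dz=0$, and $\sup_y\|R(\cdot,y)\|_{C^{4n}}\le\delta_0$. Then there are smooth densities $q_k\ge1/2$, equal to $1$ for $u\le1/2$, with $\int_0^1\prod_kq_k\,du=1+R$.

Expand $R=\sum_{r\ne0}c_r(y)\prod_kP_{r_k}(z_k)$. In order of degree, give each $r$ a cell in $(1/2,1)$ and a family $(\phi_{r,k})$ indexed by $\operatorname{supp}r$. Let $m_r\ge c|r|^{-2n}$ be its complete-family integral, and put $A_r=c_r/m_r$. By (3), a small $\delta_0$ ensures $|A_r|\le2^{-n-1}$. Applying (3) to the $y$-derivatives of $R$ shows that $\|A_r\|_{C^i}$ is rapidly decreasing for every $i$.

Choose a rapidly decreasing sequence $0<\xi_r\le2^{-n-1}$ with $\|A_r\|_{C^i}\le C_i\xi_r$ for all $i$. One can take the sum of $e^{-|r|}$ and these countably many sequences, with sufficiently small positive weights. Put
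$$
\alpha_r=(\|A_r\|_\infty+\xi_r)^{1/n}\le1/2.
$$
Set $a_{r,k}=\alpha_r$ for all but one $k\in\operatorname{supp}r$, and define the last by $\prod_ka_{r,k}=A_r$. Then $|a_{r,k}|\le\alpha_r$ and $\|a_{r,k}\|_{C^i}=O(\alpha_r)$ for each $i$. The densities
$$
q_k=1+\sum_{r:\,r_k\ge1}a_{r,k}(y)\,P_{r_k}(z_k)\,\phi_{r,k}(u)
$$
are therefore smooth. They are at least $1/2$ because the cells are disjoint. Property (P) proves the claim.

**General densities.** Fix $0<\delta<\min p$. The Bernstein polynomials of a $C^i$ function on the cube converge to it in $C^i$ [17]. By uniform boundedness, the convergence is uniform over compact families. Apply this to $p(\cdot\mid y)-\delta$ with $i=4n$.

We obtain arbitrarily good approximations by finite sums $\sum_j\lambda_j(y)\Pi_j(z)$. Here the $\lambda_j$ are smooth and positive, and each $\Pi_j$ is a product of beta densities. Mixing each beta factor with a little of the uniform density makes it strictly positive.

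Put $w_0=1-\sum_j\lambda_j$, which is uniformly close to $\delta$. For a good enough approximation,
$$
R_0=\frac{p-\sum_j\lambda_j\Pi_j}{w_0}-1
$$
has integral zero and $C^{4n}$ norm at most $\delta_0/2$ for every $y$.

Choose a smooth path $(\Pi^s)_{s\in[0,1]}$ of positive product densities that equals $1$ near both ends, rests at each $\Pi_j$ on an interval, and passes through every $1+\theta P_d(z_k)$ with $0\le\theta\le1/2$ and $1\le d\le4$. Such a path exists by interpolating each factor. For small $\gamma\in(0,1/2)$, the claim applies to
$$
R=R_0-\gamma\int_0^1(\Pi^s-1)\,ds.
$$

Use the densities of the claim for $u\ge\gamma$, and the factors of $\Pi^{u/\gamma}$ for $u\le\gamma$. Then $\int_0^1\prod_kq_k\,du=1+R_0$. Let $\beta_j(u)$ be a smooth probability density supported where the path rests at $\Pi_j$, and put $w=w_0+\sum_j\lambda_j\beta_j$. The mixture equals $w_0(1+R_0)+\sum_j\lambda_j\Pi_j=p$. ∎

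**Proof of Theorem 3.** Work in the coordinates $z=g^{-1}(x)$, and let $\mu$ be the given density of $(z_0,\dots,z_{L-1})$. Write $y=(z_1,\dots,z_{L-1})$, which is empty if $L=1$. Let $p(\cdot\mid y)$ be the conditional density under $\mu$ of the last frame, given that the first $L-1$ frames equal $y$. Apply Lemma S3 to $p$.

Let $F_y$ be the conditional distribution function of the scalar $z_{1,0}$ given $y$ under $\mu$. Let $W_y$ be the distribution function of $w(\cdot\mid y)$. Then
$$
u=W_y^{-1}(F_y(z_{1,0}))
$$
is a smooth function of the past and has conditional density $w(\cdot\mid y)$. Give the next frame $z_L$ the transition density $\prod_kq_k(z_{k,L}\mid u,y)$.

If $(z_0,y)$ has law $\mu$, then $z_L$ given $y$ has density $p(\cdot\mid y)$. By stationarity of the given process, the first and last $(L-1)$-frame marginals of $\mu$ agree. Hence $(y,z_L)$ again has law $\mu$. So $\mu$ is the stationary $L$-frame law of the new model.

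Only $z_{1,0}$ enters at delay $L$. Varying it at fixed $y$ moves $u$ through all of $Q$, so Lemma S2 certifies the true encoder. ∎

**Proof of Corollary 2.** Start from any smooth positive one-frame law. Given the law of $\ell$ frames, apply Theorem 3 with $L=\ell$ and $g=\hat g_\ell^{-1}$. This extends it to a smooth positive stationary law of $\ell+1$ frames in which $\hat g_\ell$ is a certified $\ell$-solution. That property depends only on the law of $\ell+1$ frames, so later steps preserve it. Stopping at step $L$ proves the finite statement. Kolmogorov's extension theorem gives the infinite one. ∎
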